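# The Cost Curve of Partial Protection in Mesh Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—**This paper determines the protection levels at which the marginal cost of partial protection can change. A unit demand must keep a fraction $q$ of its rate after any single link failure, and $T(q)$ is the minimum cost of a fractional capacity allocation that achieves this under nonnegative link costs. The curve $T$ is convex and piecewise linear, and is known to be affine for $q\le\frac12$. We prove that it is also affine for $\frac12\le q\le\frac23$ in every network, directed or undirected. In contrast, every rational number in $[\frac23,1)$ is a breakpoint for some undirected network, and $O(k)$ links can produce $2^k-1$ breakpoints between $\frac23$ and $\frac34$. For directed networks, we also characterize exactly the cost curves that have no breakpoint strictly between $\frac23$ and $\frac34$.

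## I. INTRODUCTION

Partial protection lets a provider sell reliability by degrees: the customer chooses the fraction $q$ of a demand that must survive a link failure. To price such a service, the provider needs the minimum cost $T(q)$ for all values of $q$. The breakpoints of this *cost curve* form a natural menu of service grades, since any grade between two consecutive breakpoints is served optimally by mixing their allocations. This paper asks where the breakpoints can lie.

Graded protection guarantees were proposed in [2], and multipath provisioning for them was studied in [3]. Kuperman, Modiano and Narula-Tam [1] formulated the minimum-cost problem as a linear program. They proved that
$$T(q)=(1-2q)p_0+q(p_1+p_2),\qquad 0\le q\le\tfrac12, \tag{1}$$
where $p_0$ is the cost of a shortest path and $p_1+p_2$ is the cost of a shortest pair of link-disjoint paths. They also solved two-node networks, where the breakpoints lie among $\frac12,\frac23,\frac34,\dots$. For general networks with $q>\frac12$, they observed that optimal allocations need not conserve flow, and they turned to a heuristic. The case $q=1$ is the resilient reservation problem of Brightwell, Oriolo and Shepherd [4].

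The closest structural results come from network coding. Integer allocations in which two units survive any failure are analyzed in [5], and are decomposed along a chain of cuts in [6]. The capacity region for one source and two receivers is found in [7]–[9], where it turns out that each receiver's private traffic can be set aside on ordinary paths. That setting corresponds to a network in which only two links, both entering the destination, can fail. Our main proof also sets aside two units of flow, but for fractional allocations with failures allowed anywhere.

We show that the possible breakpoints are exactly
$$\{\tfrac12\}\ \cup\ \bigl(\mathbb Q\cap[\tfrac23,1)\bigr),$$
for directed and undirected networks alike. Thus the gap between $\frac12$ and $\frac23$ seen in two-node networks is present in all networks, while none of the later gaps is. In particular, an optimal allocation for $q=\frac23$, together with the paths in (1), gives an optimal allocation for every $q\le\frac23$. Beyond $\frac23$, the number of breakpoints can be exponential in the size of the network. Our constructions use some links of zero cost.

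Section II describes the model. Section III proves that the cost curve is affine on $[\frac12,\frac23]$. Section IV constructs networks with prescribed cost curves above $\frac23$.

## II. PARTIAL PROTECTION MODEL

A network $G=(V,E)$ has a source $s$, a destination $t$, two link-disjoint paths between them, and link costs $c_e\ge0$. Parallel links are allowed; subdividing them does not change the cost curve. A *cut* is a node set $S$ with $s\in S$ and $t\notin S$, and $\delta(S)$ is the set of links leaving it.

Let $x_e\ge0$ be the working plus spare capacity on link $e$. By the max-flow min-cut theorem, the linear program of [1] minimizes $c\cdot x$ subject to $x(\delta(S))\ge1$ and $x(\delta(S)\setminus e)\ge q$, for all cuts $S$ and all $e\in\delta(S)$. Its value is $T(q)$.

For $q<1$ we rescale so that a failure may destroy one unit. Put $a=1/(1-q)$, and call $x\ge 0$ *$a$-feasible* if
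$$x(\delta(S))\ge a,\qquad x(\delta(S)\setminus e)\ge a-1\qquad\text{for all cuts }S\text{ and }e\in\delta(S). \tag{2}$$
Let $C(a)$ be the minimum cost of an $a$-feasible allocation. Then $C$ is convex and $T(q)=(1-q)C(a)$, so $T$ and $C$ are affine on corresponding intervals. The values $q=\frac12,\frac23,\frac34$ become $a=2,3,4$.

We use three elementary properties.

- **(P1)** An allocation $x$ is $a$-feasible if, for each link $e$, it supports a flow of value $a$ with at most one unit on $e$.
- **(P2)** Placing networks in series adds their cost curves.
- **(P3)** Every undirected cost curve is a directed one. Replace each link $\{u,v\}$ by a directed link $(w,w')$ of the same cost between two new nodes. Then add two zero-cost copies of each of $(u,w)$, $(v,w)$, $(w',u)$ and $(w',v)$.

Lemma 1 gives the general form of a cost curve.

**Lemma 1.** *Every cost curve is a finite sum*
$$T(q)=\sum_\theta\beta_\theta\max(\theta,q),\qquad\beta_\theta\ge0, \tag{3}$$
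*where $\theta$ ranges over $0$ and the breakpoints of $T$. All breakpoints are rational.*

*Proof:* The feasible pairs $(x,q)$ form a rational polyhedron. Hence $T$ is convex and piecewise linear, and each breakpoint is the $q$-coordinate of a vertex. Clearly $T$ is nondecreasing.

Summing the failure constraints of a cut with $k$ links gives $x(\delta(S))\ge qk/(k-1)$. The constraints $x(\delta(S))\ge1$ are therefore redundant for $q\ge1-1/|E|$, and there $T(q)=qT(1)$. Let $\beta_0$ be the initial slope and $\beta_\theta$ the increase in slope at $\theta$. The two sides of (3) then have the same slopes and agree near $1$. ∎

## III. THE COST CURVE FOR $\frac12\le q\le\frac23$

Throughout this section the network is directed, $2<a<3$, and $x$ is an optimal $a$-feasible allocation. We look for a vector that satisfies every constraint that is tight at $x$ with equality, but with $a$ replaced by $2$. Moving toward and away from that vector will show that $a$ is not a breakpoint.

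### A. Structure of the Tight Cuts

Delete the links with $x_e=0$. Divide each remaining link into two arcs in series: a *wire* of weight $x_e$, followed by a *fuse* of weight $1$. For a cut $S$ of this new network, let $x(S)$ be the weight of the wires leaving $S$, and let $h(S)$ be the number of fuses leaving $S$. Both functions are submodular.

A link leaving $S\cap V$ has its wire or its fuse leaving $S$. Hence (2) gives
$$h(S)\le1\quad\Longrightarrow\quad x(S)+h(S)\ge a. \tag{4}$$
Call $S$ *tight* if $h(S)\le1$ and $x(S)+h(S)=a$. Every tight constraint of (2) is represented by a tight cut: cut the failed link, if any, at its fuse, and cut the other links at their wires.

Lemmas 2–5 use only (4). We may therefore argue by *symmetry*, which means reversing all arcs, exchanging $s$ and $t$, and complementing all cuts.

Two cuts *cross* if neither contains the other. Suppose that tight cuts $S$ and $R$ cross, and that each is left by one fuse. The crossing is *outward* if the fuse of each has both ends outside the other cut. It is *inward* if the fuse of each has both ends inside the other cut. Symmetry exchanges the two types. For an outward crossing, (4) and submodularity give
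$$h(S\cap R)=0,\quad x(S\cap R)\ge a,\qquad h(S\cup R)=2,\quad x(S\cup R)\le a-2. \tag{5}$$

Lemma 2 applies the standard uncrossing technique (see, e.g., [10]) and shows that only these two types of crossing remain. Let $\rho(S)$ be the indicator vector of the wires leaving $S$, extended by the two coordinates $h(S)$ and $1$.

**Lemma 2.** *There is a family $\mathcal F$ of tight cuts in which every crossing is outward or inward, and whose vectors $\rho(S)$ span those of all tight cuts.*

*Proof:* In the cone generated by the vectors of the tight cuts, choose a point that lies in no lower-dimensional subspace spanned by some of them. Its representations $\sum y_S\rho(S)$ with $y\ge0$ form a compact set. Choose one that maximizes $\sum y_S|S|^2$, and let $\mathcal F$ be its support. The spanning property follows from the choice of the point.

Suppose $S,R\in\mathcal F$ cross. If $h(S\cap R)\le1$ and $h(S\cup R)\le1$, then (4) and submodularity show that both sets are tight and that no arc runs between $S\setminus R$ and $R\setminus S$. Thus $\rho(S)+\rho(R)=\rho(S\cap R)+\rho(S\cup R)$. Shifting weight to the latter two sets increases $\sum y_S|S|^2$, a contradiction.

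Since $h(S\cap R)+h(S\cup R)\le h(S)+h(R)\le2$, one of these sets is left by two fuses and the other by none. The two fuses are those of $S$ and $R$. The crossing is outward if they leave the union, and inward if they leave the intersection. ∎

Join two members of $\mathcal F$ when they cross, and call the connected components *blocks*. A cut that is nested with each of two crossing cuts either contains both or is contained in both. The blocks are therefore linearly ordered, with each member of an earlier block contained in each member of a later one. Lemma 3 describes a single block.

**Lemma 3.** *In a block with more than one member, all crossings have the same type. The block consists of two chains $S_1\subset\dots\subset S_m$ and $R_1\subset\dots\subset R_n$, where $S_1$ crosses $R_1$ and $S_m$ crosses $R_n$. Any two consecutive members of one chain are both crossed by some member of the other.*

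*Proof:* We first show that if $R$ crosses both $S$ and $S'$ outward, then $S$ and $S'$ are nested. Suppose they cross, and put $X=R\cup S$ and $Y=R\cup S'$. By (5),
$$x(X\cap Y)+x(X\cup Y)\le2(a-2)<a-1 .$$
So by (4), at least two fuses leave each of $X\cap Y$ and $X\cup Y$. But if $S$ and $S'$ cross outward, only the fuse of $R$ can leave $X\cap Y=R\cup(S\cap S')$. If they cross inward, only the fuse of $R$ can leave $X\cup Y$. This proves the claim, and its inward version follows by symmetry.

Next suppose that $R$ crosses $S$ outward and $S'$ inward. Then $S$ and $S'$ do not cross, since the claim would otherwise fail at $S$ or at $S'$. The fuse of $R$ lies outside $S$ and inside $S'$, so $S\subset S'$. No fuse leaves $R\cap S$ or $R\cup S'$. A wire leaving one of these two sets leaves at least one of $R,S,S'$, and a wire leaving both sets leaves all three. Hence
$$2a\le x(R\cap S)+x(R\cup S')\le3(a-1),$$
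which contradicts $a<3$.

Thus the block has a single type and contains no three pairwise crossing cuts. By Dilworth's theorem it consists of two chains. If $S_1$ and $R_1$ were nested, the smaller would cross nothing. So they cross, and likewise $S_m$ and $R_n$ cross.

Finally, suppose no $R_j$ crosses both $S_i$ and $S_{i+1}$. Then every $R_j$ that does not contain $S_i$ is contained in $S_{i+1}$. These cuts, together with $S_1,\dots,S_i$, cross none of the remaining members. This contradicts connectedness. ∎

### B. Routing Two Units Through the Tight Cuts

Consider an outward block. Let $e_i$ be the fuse of $S_i$ and $f_j$ the fuse of $R_j$. Put $I=S_1\cap R_1$ and $U=S_m\cup R_n$. Lemma 4 shows that, however $a$ units of flow arrive at the block, two of them can be carried through all its fuses.

**Lemma 4.** *Let $z$ be a vector on the wires leaving $I$, with $0\le z\le x$ and total $a$. There is a flow of value $2$ that starts on these wires, using at most $z$ on them, runs through $U\setminus I$, and ends with $e_m$ and $f_n$. It enters no member of $\mathcal F$, and it puts exactly one unit on every $e_i$ and every $f_j$.*

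*Proof:* *Step 1: a flow that saturates one chain.* Give each wire its weight as capacity. Give the fuses $f_j$ capacity $1$, and all other fuses capacity $3$. Every $R_j$ then has capacity $a$. We claim that no cut $X$ has smaller capacity.

Otherwise, by submodularity, one of $X\cap R_j$ and $X\cup R_j$ also has capacity below $a$. Make this replacement for $j=1,2,\dots$, stopping at the first intersection. The resulting $X$ is nested with every $R_j$. By (4), exactly two fuses leave $X$, both among the $f_j$, and $x(X)<a-2$.

Each of these fuses also leaves the largest $R_j$ inside $X$ or the smallest $R_j$ containing $X$. So they are $f_j$ and $f_{j+1}$, where $R_j\subseteq X\subseteq R_{j+1}$. Take $S_i$ crossing both $R_j$ and $R_{j+1}$. None of $e_i,f_j,f_{j+1}$ has its tail in $S_i\cap X$. Therefore
$$a\le x(S_i\cap X)<(a-1)+(a-2),$$
which contradicts $a<3$.

Hence there is a flow of value $a$. It saturates every arc leaving an $R_j$ and uses no arc entering one. Decompose it into weighted simple $s$–$t$ paths. Cycles leave no $R_j$ and are discarded.

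*Step 2: good paths.* Let $S=S_i$ cross $R=R_j$. Divide the wires leaving $S\cap R$ into the set $W$ of those with head in $S$ and the set $W'$ of the others. The paths saturate $W$. Call a path through $W$ *bad* if it later uses a wire leaving $S$, and *good for $(S,R)$* otherwise.

That later wire has its tail outside $R$, so it is not in $W'$. Thus
$$\text{the bad paths have total weight at most }a-1-x(W'). \tag{6}$$
By (5), $x(W)+x(W')\ge a$, so the good paths have weight at least $1$. After its wire in $W$, a good path stays in $S\setminus R$ until it leaves $S$ by $e_i$. Being simple, it never returns to $S$.

We also note that no $f_k$ has its tail in $S\setminus R$. If one did, then $k>j$, so $R_k\not\subseteq S$. Also $R_k$ could not cross $S$, because crossings are outward. So $S\subset R_k$, and $R_k$ must cross some $S_l$ with $l>i$. But then $f_k$ lies outside $S_l\supset S$, a contradiction. In particular, $e_i$ differs from every $f_k$.

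*Step 3: one unit through $e_1,\dots,e_m$.* Apply Step 2 to $(S_1,R_1)$, and let $b_w$ be the weight of the bad paths on $w\in W$. On $w$ we can select good paths of weight $\max(0,z_w-b_w)$. By (6), the total selected is at least
$$z(W)-(a-1)+x(W')\ \ge\ z(W)+z(W')-(a-1)=1 .$$
Scale the selection to weight $1$, and keep the part of each path from its wire in $W$ through $e_1$.

Now suppose $e_i\ne e_{i+1}$, and let $R$ cross both $S_i$ and $S_{i+1}$. The paths that leave $R$ by a wire have total weight $a-1<2$. They include weight at least $1$ that is good for $(S_i,R)$, and weight at least $1$ that is good for $(S_{i+1},R)$. Some path is therefore good for both. It runs from the head of $e_i$ to the tail of $e_{i+1}$ within $S_{i+1}\setminus(S_i\cup R)$. Send the whole unit along this segment.

The resulting unit flow passes once through each $e_i$, uses no $f_j$, and enters no member of $\mathcal F$. Exchanging the roles of the chains gives a second unit flow through the $f_j$. The first starts on wires into $S_1\setminus R_1$ and the second on wires into $R_1\setminus S_1$, so their sum respects $z$. ∎

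Lemma 5 joins the blocks. We carry the remaining $a-2$ units on artificial arcs, and then remove them by rounding.

**Lemma 5.** *There is a vector $r$ on the wires such that $r(S)+h(S)=2$ for every tight cut $S$.*

*Proof:* The equation is linear in $\rho(S)$, so it suffices to satisfy it on $\mathcal F$, which we may assume nonempty. Let the blocks be $B_1,\dots,B_k$ in order. Let $I_j$ and $U_j$ be the intersection and the union of the members of $B_j$.

*Ports.* Contract $I_1$ to a node $g_0$, and the complement of $U_k$ to a node $g_k$. For $0<j<k$, contract $I_{j+1}\setminus U_j$ to a node $g_j$, creating the node if the set is empty. An arc *jumps* $g_j$ if it leaves both $U_j$ and $I_{j+1}$. Subdivide each arc once for every $g_j$ that it jumps. Let $L_j$ consist of $g_j$ and the subdivision nodes made for it.

We distribute a load of $a$ over $L_j$. If the jumping arcs have total weight at most $a$, each subdivision node receives the weight of its arc, and $g_j$ receives the rest. Otherwise we scale their weights down to total $a$, and $g_j$ receives nothing. By (5) and symmetry, scaling occurs only when $B_j$ is inward and $B_{j+1}$ is outward.

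*Crossing a block.* We route the load of $L_{j-1}$ to the load of $L_j$ as follows.

- If $B_j$ is a single cut, each arc leaving it carries its weight. The cut is tight, so this matches both loads.
- If $B_j$ is outward, only wires leave $I_j$, and $x(I_j)\ge a$. The load of $L_{j-1}$ can therefore be placed on these wires as a vector $z\le x$. Lemma 4 carries two units to $L_j$ through the two fuses leaving $U_j$. These units fit within the load of $L_j$: a jumping fuse has load $1$, and the jumping wires have weight at most $a-2$. Carry the other $a-2$ units on new artificial arcs from $L_{j-1}$ directly to $L_j$.
- If $B_j$ is inward, apply the previous case by symmetry.

Together these form a flow $\Phi$ of value $a$ from $g_0$ to $g_k$. None of the real arcs it uses enters a member of $\mathcal F$.

*Rounding.* Consider the flows that lie between $\lfloor\Phi\rfloor$ and $\lceil\Phi\rceil$ on every arc and have value in $[2,3]$. They form an integral polytope containing $\Phi$. Since $a<3$, it has an integral point $r$ of value $2$. Within each block, $r$ puts one unit on the fuse of every member, because $\Phi$ does.

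In an outward block, all flow reaches $L_j$ by the two last fuses or by artificial arcs, and none returns. The two fuses already carry $2$, so $r$ vanishes on the artificial arcs. The same holds in inward blocks.

Hence $r$ is constant along each subdivided arc. It is a flow of value $2$ in the contracted network, and it enters no $S\in\mathcal F$. Exactly two units therefore leave $S$, of which $h(S)$ leave by a fuse. ∎

### C. The Optimal Allocation

We can now extend (1) beyond $\frac12$.

**Theorem 1.** *In every directed or undirected network,*
$$T(q)=(2-3q)(p_1+p_2)+(6q-3)\,T(\tfrac23),\qquad\tfrac12\le q\le\tfrac23 .$$
*An optimal allocation places $2-3q$ on each path of a shortest disjoint pair, and adds $6q-3$ times an optimal allocation for $q=\frac23$.*

*Proof:* By (P3) we may take the network to be directed. Fix $a\in(2,3)$, and let $x$ and $r$ be as above, with $r_e=0$ on the deleted links. Put
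$$x'=(1-\eta)x+\eta r,\qquad a'=(1-\eta)a+2\eta .$$
By Lemma 5, each constraint of (2) that is tight for $(x,a)$ is tight for $(x',a')$. For small $|\eta|$ the other constraints remain satisfied, and $x'\ge0$. Thus
$$C(a')\le C(a)+\eta\,c\cdot(r-x)$$
for small $\eta$ of either sign. Since $C$ is convex, equality holds, so $C$ is affine near $a$.

It follows that $C$ is affine on $[2,3]$ and $T$ is affine on $[\frac12,\frac23]$. Hence $T(q)=(4-6q)T(\frac12)+(6q-3)T(\frac23)$, and the same convex combination of optimal allocations is optimal. By (1), placing $\frac12$ on each path of a shortest disjoint pair is optimal for $q=\frac12$. ∎

For example, if some level $q>\frac12$ costs no more than unprotected routing, then neither does $q=\frac23$.

## IV. THE COST CURVE FOR $q>\frac23$

In this section we build networks from *templates*. A template is an acyclic multigraph with a topological order that begins at $s$ and ends at $t$. Its arcs are called *lanes*, and some of them are marked as *unit lanes*.

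Fix an integer $N$. In the network, a unit lane becomes a single link. Every other lane becomes a *bundle* of $N$ parallel links. A flow of at most $N$, spread evenly over a bundle, puts at most one unit on each link. Some template nodes will be expanded into small groups of nodes. A *layer cut* is a cut formed by an initial segment of the order, with each group kept whole.

### A. Breakpoints in Undirected Networks

Our tool is a flow in which given pairs of lanes must carry equal amounts, as in the homologous flows of Itai [11]. A template node with exactly two incoming lanes may be declared *in-balanced*. A node with exactly two outgoing lanes may be declared *out-balanced*.

An $s$–$t$ flow in the template is *admissible* if every unit lane carries exactly $1$, and the two lanes of every balanced pair carry the same amount, which is at least $1$. Given lane costs $\gamma\ge0$, let $\psi(a)$ be the minimum cost of an admissible flow of value $a$. Lemma 6 shows that partial protection can enforce admissibility.

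**Lemma 6.** *There are an undirected network and an affine function $\lambda$ such that $C(a)=\lambda(a)+\psi(a)$ for every $a\in(1,N]$ at which an admissible flow exists. The network has $O(N)$ links per lane of the template.*

*Proof:* At an in-balanced node $v$, let the two incoming lanes $\ell_1,\ell_2$ end at new nodes $v_1,v_2$. Add single links $\{v_1,v\}$ and $\{v_2,v\}$, and a bundle between $v_1$ and $v_2$. Treat the outgoing lanes of an out-balanced node in the same way. Select the following constraints of (2):

- each layer cut, with no failure;
- for each unit lane, one layer cut that it leaves, with that lane failed;
- for each in-balanced $v$ and $i=1,2$, the cut $D\cup\{v_i\}$ with $\{v_i,v\}$ failed, where $D$ is the layer cut just before $v$;
- the mirror images of the last constraints at out-balanced nodes.

Suppose all of these hold with equality. The first kind says that the lane totals form a flow of value $a$. The second says that each unit lane carries $1$. If $y$ is the total on the bundle $\{v_1,v_2\}$, the third reads $a-x(\ell_i)+y=a-1$. Thus $x(\ell_1)=x(\ell_2)=1+y$, and the flow is admissible.

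Conversely, take an admissible flow of value $a\le N$ and spread it evenly over each lane. Spread $y=x(\ell_1)-1$ over the bundle $\{v_1,v_2\}$, and allocate $a$ to each link $\{v_i,v\}$. The selected constraints then hold with equality. Diverting $y$ units across the bundle reduces the flow on either chosen link $\{v_i,v\}$ to $1$. By (P1), the allocation is $a$-feasible.

Write the sum of the slacks in the selected constraints as $\Sigma=c_0\cdot x-\lambda_0(a)$, where $c_0\ge0$ and $\lambda_0$ is affine. Hoffman's bound [12] states that the distance from a point to a nonempty polyhedron is at most $\kappa$ times the total violation of its inequalities, where $\kappa$ depends only on the constraint matrix. So every $a$-feasible $x$ lies within distance $\kappa\Sigma$ of one with $\Sigma=0$, and $\kappa$ does not depend on $a$.

Extend $\gamma$ to links by giving each link the cost of its lane, and cost zero if it belongs to no lane. Then $\gamma\cdot x\ge\psi(a)-\kappa\|\gamma\|\Sigma$. For $K\ge\kappa\|\gamma\|$, the costs $c=Kc_0+\gamma$ therefore give $C(a)=K\lambda_0(a)+\psi(a)$. ∎

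Theorem 2 shows that above $\frac23$, both the positions of the breakpoints and the changes in slope can be prescribed.

**Theorem 2.** *Let $\frac23<\bar q<1$, and let $\varphi$ be a convex piecewise linear function on $[\frac23,\bar q]$ with rational breakpoints. There is an undirected network for which $T-\varphi$ is affine on $[\frac23,\bar q]$.*

*Proof:* By (P2) and scaling of costs, it suffices to treat $\varphi(q)=\max(0,q-\theta)$ for rational $\theta\in(\frac23,\bar q)$. Write $1/(1-\theta)=3+\nu/d$ with positive integers $\nu,d$, and put $n=\nu+d-1$.

The template has a node $z$ and nodes $u_j,v_j,w_j$ for $1\le j\le n$. Each $v_j$ is both in-balanced and out-balanced. With $v_0=w_0=s$ and $u_{n+1}=v_{n+1}=t$, the lanes are:

- $v_j\to v_{j+1}$ and a unit lane $w_j\to u_{j+1}$, for $0\le j\le n$;
- $u_j\to v_j$, $v_j\to w_j$ and $w_j\to t$, for $1\le j\le n$;
- a *side lane* into each $u_j$, from $s$ if $j<\nu$ and from $z$ if $\nu\le j\le n$;
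- a unit lane $s\to z$ and a lane $z\to t$;
- a lane $s\to t$ of cost $1$, all other lanes having cost $0$.

In an admissible flow, the four lanes at $v_j$ carry the same amount $1+\omega$, with $\omega\ge0$. The lanes $v_j\to v_{j+1}$ make $\omega$ independent of $j$. Every side lane then carries $\omega$. Since $d$ side lanes leave $z$, we have $\omega\le1/d$.

If the lane $s\to t$ carries $y$, the value of the flow is $3+\nu\omega+y$. Every $\omega\in[0,1/d]$ and $y\ge0$ is possible. Hence $\psi(a)=\max(0,a-3-\nu/d)$ for $a\ge3$, and
$$(1-q)\psi(a)=\frac{\max(0,q-\theta)}{1-\theta}.$$
Apply Lemma 6 with $N\ge1/(1-\bar q)$. ∎

**Corollary 1.** *A number in $(0,1)$ is a breakpoint of some cost curve if and only if it equals $\frac12$ or is a rational number at least $\frac23$. This holds for directed and for undirected networks.*

*Proof:* Necessity follows from (1), Lemma 1 and Theorem 1. Two and three parallel links of unit cost give the breakpoints $\frac12$ and $\frac23$. Theorem 2 and (P3) give the rest. ∎

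A two-node network has fewer breakpoints than links. Theorem 3 shows that a general network can have exponentially many. Such behavior is known for parametric flow problems with large link capacities [13], but here the links have no capacity limits. We use the sawtooth description of a parabola from [14], [15].

**Theorem 3.** *For every $k\ge1$ there is an undirected network with $O(k)$ links whose cost curve has $2^k-1$ breakpoints in $(\frac23,\frac34)$.*

*Proof:* Let $n=k+1$. The template has nodes $A_j,B_j$ for $0\le j\le n$, and nodes $u_j,w_j,v_j$ for $1\le j\le n$. Each $v_j$ is in-balanced. With $v_0=s$, the lanes of stage $j=1,\dots,n$ are:

- unit lanes $v_{j-1}\to u_j$ and $v_{j-1}\to w_j$;
- $A_{j-1}\to u_j$, $B_{j-1}\to w_j$, $u_j\to v_j$, $w_j\to v_j$ and $v_j\to A_j$;
- $A_{j-1}\to B_j$ and $B_{j-1}\to B_j$, each of cost $4^{-j}$.

Add a unit lane $s\to A_0$, two unit lanes $v_n\to t$, and lanes $s\to B_0$, $A_n\to t$ and $B_n\to t$. All unspecified costs are zero.

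Let $3\le a\le4$ and $m=a-2$. In an admissible flow, $A_j$ and $B_j$ together carry $m$. Write their shares as $my_j$ and $m(1-y_j)$, so that $y_0=1/m$. Balance at $v_j$ forces $A_{j-1}$ and $B_{j-1}$ to contribute equally to $A_j$. The possible shares are therefore exactly those with
$$0\le y_j\le\tau(y_{j-1}),\qquad\text{where }\tau(y)=2\min(y,1-y).$$
Let $\phi_n(y_0)$ be the maximum of $\sum_{j=1}^n4^{-j}y_j$ under these constraints. Then
$$\psi(a)=m\sum_{j=1}^n4^{-j}-m\,\phi_n(1/m).$$

We claim that $\phi_n$ is the linear interpolant of $y(1-y)$ at the multiples of $2^{-n}$. This holds for $\phi_0=0$. If it holds for $\phi_{n-1}$, then $y+\phi_{n-1}(y)$ is nondecreasing, so
$$4\phi_n(y)=\tau(y)+\phi_{n-1}(\tau(y)).$$
The identity $\tau+\tau(1-\tau)=4y(1-y)$ completes the induction.

Thus $\psi$ has a breakpoint wherever $1/m$ is a multiple of $2^{-n}$ in $(\frac12,1)$. There are $2^k-1$ such points. Apply Lemma 6 with $N=4$. ∎

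### B. Exact Cost Curves in Directed Networks

Theorem 2 leaves an affine term uncontrolled. We now realize the individual terms $\max(\theta,q)$ of (3) exactly. In such a network, protection is free up to level $\theta$, and beyond $\theta$ the best strategy is to scale up the whole allocation.

The network is read off from a *schedule*. A main line initially holds $a$ units, and three kinds of step are allowed.

- *Open:* move one unit from the main line into a new reservoir.
- *Draw:* when the main line holds $2+w$ with $w>0$, move $w$ into it from an open reservoir that holds at least $w$.
- *Close:* return the contents of a reservoir to the main line, and discard the reservoir.

A schedule is *complete* if all reservoirs end closed except one, which has been emptied by draws. For example, with $a=\frac{10}3$ we can open one reservoir and draw $\frac13$ and then $\frac23$. Lemma 7 finds complete schedules by the binary division used in the three-bucket pouring puzzle [16].

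**Lemma 7.** *Every non-integer rational $a>4$ has a complete schedule.*

*Proof:* Open $\lfloor a\rfloor-4$ reservoirs and set them aside. The main line now holds $4+\varepsilon$, with $0<\varepsilon<1$.

In one round, open two reservoirs $P$ and $P'$. Let $n=\lfloor1/\varepsilon\rfloor$ have $k$ binary digits. Make $k$ draws, whose sizes are $\varepsilon,2\varepsilon,\dots,2^{k-1}\varepsilon$. Take $2^i\varepsilon$ from $P$ if digit $i$ of $n$ is $1$, and from $P'$ otherwise. Then $P$ supplies $n\varepsilon\le1$, and $P'$ supplies $(2^k-1-n)\varepsilon<n\varepsilon$. Close $P'$.

Now $P$ holds $\xi=1-n\varepsilon<\varepsilon$, and the main line holds $4+\varepsilon-\xi$. If $\xi>0$, set $P$ aside and start a new round with $\varepsilon-\xi$ in place of $\varepsilon$.

The values of $\varepsilon$ are positive, strictly decreasing, and multiples of $1/d$, where $d$ is the denominator of $a$. So some round ends with $\xi=0$. Then close every reservoir other than that round's $P$. ∎

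**Lemma 8.** *If $a$ has a complete schedule and $\theta=1-1/a$, then $\max(\theta,q)$ is the cost curve of a directed network.*

*Proof:* *The network.* The template has a main path from $s$ to $t$ with one interior node per step, and one further node per reservoir. Each step adds a lane between its node and its reservoir, in the direction of the transfer. The lanes of Open steps are unit lanes. The schedule defines a flow of value $a$. Take $N\ge a$.

At a Draw node $v$, the incoming main lane carries $2+w$, and the *side lane* from the reservoir carries $w\le1$. Let these lanes end at new nodes $v'$ and $v''$, respectively. Add nodes $v_1,v_2$, four single links from $v',v''$ to $v_1,v_2$, and bundles $v_1\to v$ and $v_2\to v$.

Let $x$ spread the schedule's flow evenly over each lane. At each Draw node, let it spread $1+w$ over each of the two new bundles and allocate $a$ to the four single links. For either $i$, we can send $1$ from $v'$ and $w$ from $v''$ to $v_i$, and send $1+w$ from $v'$ to $v_{3-i}$. So $x$ is $a$-feasible by (P1).

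*The multipliers.* Define a potential $\sigma$ on the template, working backward. Put $\sigma(t)=0$, and put $\sigma=1$ at the unclosed reservoir. Every other reservoir gets the potential of the node that closes it. For a main lane $u\to v$, put
$$\sigma(u)=\begin{cases}2\sigma(v)-\sigma(P)&\text{if }v\text{ draws from }P,\\ \sigma(v)&\text{otherwise.}\end{cases}$$
By backward induction, $\sigma$ is nondecreasing along the main path, and $\sigma(P)\ge\sigma(v)$ whenever $v$ opens or draws from $P$. For such a node $v$, put $\mu_v=\sigma(P)-\sigma(v)\ge0$. A draw from the unclosed reservoir has $\mu_v\ge1$, so $\Delta=\sigma(t)-\sigma(s)>0$.

*The costs.* We select link sets of the form $\delta(S)\setminus e$.

- For an Open node $v$, take a layer cut that its unit lane leaves, with that lane failed.
- For a Draw node $v$, let $D$ be the layer cut just before it. For $i=1,2$, take $D\cup\{v',v_i\}$ with $(v',v_{3-i})$ failed. The resulting set consists of the bundle $v_i\to v$ and all lanes leaving $D$ except the main lane into $v$.

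Give each set the weight $\mu_v$, and let $M$ be the total weight. The cost of a link is the total weight of the sets that contain it. The four single links at a Draw node have cost zero.

An $s$–$t$ path meets the set of an Open node once, unless it uses that node's unit lane, in which case it misses the set. It meets the two sets of a Draw node twice in total if it avoids the node. It meets them once if it enters by the main lane, and three times if it enters by the side lane. In every case, each lane on the path lowers its cost below $M$ by the increase in $\sigma$ along that lane. So every $s$–$t$ path costs $M-\Delta$.

*The cost curve.* Every selected set has capacity $a-1$ under $x$, so $c\cdot x=M(a-1)$. On links of positive cost, $x$ agrees with a flow of value $a$, so also $c\cdot x=a(M-\Delta)$. Hence $M=a\Delta>0$ and $M-\Delta=M\theta$.

The shortest path bound gives $T(q)\ge M\theta$. Summing the selected failure constraints with their weights gives $T(q)\ge Mq$. The allocation $x/a$ attains the first bound for $q\le\theta$, and $qx/(a-1)$ attains the second for $q\ge\theta$. Divide all costs by $M$. ∎

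Theorem 4 combines these networks.

**Theorem 4.** *Let $\varphi$ be a function on $[0,1]$ that is affine on $[\frac23,\frac34]$. Then $\varphi$ is the cost curve of a directed network if and only if it is a finite nonnegative combination of the functions*
$$\max(\theta,q),\qquad\theta\in\{0,\tfrac12,\tfrac23\}\cup\bigl(\mathbb Q\cap[\tfrac34,1)\bigr).$$

*Proof:* Necessity follows from Lemma 1 and Corollary 1. For sufficiency, by (P2) it is enough to realize each term up to a positive factor. For $\theta=0$, use two parallel links of costs $0$ and $1$. For $\theta=1-1/J$ with an integer $J\ge2$, use $J$ parallel links of equal cost [1]. Every other listed $\theta$ is covered by Lemmas 7 and 8. ∎

## V. CONCLUSION AND FUTURE DIRECTIONS

We have determined all possible breakpoints of the cost of partial protection against a single link failure. No network has a breakpoint strictly between $\frac12$ and $\frac23$. Every rational level in $[\frac23,1)$ occurs as a breakpoint, and a single network can have exponentially many. For directed networks, the cost curves with no breakpoint in $(\frac23,\frac34)$ are completely described.

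The remaining case is not settled here. Theorem 2 realizes any rational breakpoints in $(\frac23,\frac34)$, but only up to an affine term. Lemma 8 realizes $\max(\theta,q)$ exactly for some values in this interval, such as $\theta=\frac7{10}$, and we do not know whether this is possible for all of them. Theorem 1 also reduces the range $\frac12<q\le\frac23$ to the single level $q=\frac23$, so methods designed for that level would serve the whole range.

## REFERENCES

[1] G. Kuperman, E. Modiano, and A. Narula-Tam, "Analysis and algorithms for partial protection in mesh networks," in *Proc. IEEE INFOCOM*, 2011.

[2] O. Gerstel and G. Sasaki, "Quality of protection (QoP): A quantitative unifying paradigm to protection service grades," *Optical Networks Magazine*, 2002.

[3] A. Das, C. Martel, and B. Mukherjee, "A partial-protection approach using multipath provisioning," in *Proc. IEEE ICC*, 2009.

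[4] G. Brightwell, G. Oriolo, and F. B. Shepherd, "Reserving resilient capacity in a network," *SIAM J. Discrete Math.*, vol. 14, no. 4, pp. 524–539, 2001.

[5] S. El Rouayheb, A. Sprintson, and C. Georghiades, "Robust network codes for unicast connections: A case study," *IEEE/ACM Trans. Networking*, vol. 19, no. 3, pp. 644–656, 2011.

[6] P. Babarczi, J. Tapolcai, L. Rónyai, and M. Médard, "Resilient flow decomposition of unicast connections with network coding," arXiv:1401.6670, 2014.

[7] E. Erez and M. Feder, "Capacity region and network codes for two receivers multicast with private and common data," in *Workshop on Coding, Cryptography and Combinatorics*, 2003.

[8] C. K. Ngai and R. W. Yeung, "Multisource network coding with two sinks," in *Proc. IEEE ICCCAS*, 2004.

[9] A. Ramamoorthy and R. D. Wesel, "The single source two terminal network with network coding," arXiv:0908.2847.

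[10] K. Jain, "A factor 2 approximation algorithm for the generalized Steiner network problem," *Combinatorica*, vol. 21, 2001.

[11] A. Itai, "Two-commodity flow," *J. ACM*, vol. 25, 1978.

[12] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[13] P. J. Carstensen, "Complexity of some parametric integer and network programming problems," *Math. Programming*, vol. 26, 1983.

[14] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.

[15] B. Beach, R. Hildebrand, and J. Huchette, "Compact mixed-integer programming relaxations in quadratic optimization," arXiv:2011.08823, 2020.

[16] P. Winkler, *Mathematical Puzzles: A Connoisseur's Collection*. A K Peters, 2004.
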